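# Catalog-Free Regret for MNL Bandits Under Risk Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MNL bandits under risk criteria when the seller may display any subset of its $N$ products. The known regret bound for general criteria is $\tilde O(\sqrt{NT})$. For expected revenue the dependence on $N$ can be removed, but the proof uses structure that risk criteria destroy. We show that $N$ can be removed anyway. Every convex criterion that is Lipschitz in the Wasserstein distance, including conditional value-at-risk, entropy risk and mean-variance, admits regret $O(\sqrt T)$, which is optimal for this class. Every quasiconvex Lipschitz criterion admits regret $O(\sqrt T\ln^2T)$. Neither bound depends on the number of products or on their preference parameters. Both hypotheses are needed. Without quasiconvexity the regret can be $\Omega(\sqrt{NT})$, and under Hölder continuity with any exponent below one it can exceed $\sqrt T$ by a power of $T$.

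## 1. Introduction

An online retailer may list more products in a category than it will see customers in a season. It has to choose what to show while it is still learning what customers like. The multinomial logit (MNL) bandit is the standard model of this task. Xi, Tao and Zhou (2021) extended it to retailers who judge an assortment by a *risk criterion* of its profit distribution, such as conditional value-at-risk (CVaR) or the Sharpe ratio. They proved a regret bound of $\tilde O(\sqrt{NT})$ for $N$ products and $T$ customers. This bound gives no information once $N\ge T$.

When only a few products fit on the page, dependence on $N$ is unavoidable. When there is no display limit, Chen, Wang and Zhou (2018) obtain regret $O(\sqrt T)$ for expected revenue, however large the catalog is. Their policy rests on two facts. Some optimal assortment is *revenue-ordered*, meaning that it consists of the $k$ most profitable products for some $k$. Moreover, expected revenue is unimodal in $k$.

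Both facts fail under common risk criteria. In the following examples a product is written as (profit, preference parameter).

* Take the mean minus four times the variance, with products $(1,1)$ and $(0.5,99)$. The nonempty revenue-ordered assortments have values $-0.5$ and about $0.480$. Showing only the less profitable product gives about $0.485$.
* Take $\mathrm{CVaR}_{1/2}$, with products $(1,3)$, $(0.7,1)$ and $(0.6,35)$. The nonempty revenue-ordered assortments have values $0.5$, $0.48$ and $0.57$.

So we ask: *for which risk criteria can a seller with no display limit learn at rate $\sqrt T$, independently of the size of the catalog?*

## 2. Problem Formulation

Product $i\in[N]$ has a known profit $r_i\in(0,1]$ and an unknown preference parameter $v_i\ge0$. We put no upper bound on $v_i$. Write $V(S)=\sum_{i\in S}v_i$.

At each step $t\le T$ the seller offers any set $S_t\subseteq[N]$ and observes the customer's choice. The customer buys $i\in S_t$ with probability $v_i/(1+V(S_t))$ and otherwise buys nothing. The profit from offering $S$ therefore has law
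$$F(S,\boldsymbol v)=\frac{\delta_0+\sum_{i\in S}v_i\delta_{r_i}}{1+V(S)},$$
where $\delta_x$ is the unit mass at $x$.

Let $\mathcal D$ be the set of probability measures on $[0,1]$. A risk criterion is a known bounded function $U:\mathcal D\to\mathbb R$. Let $U^*=\max_{S\subseteq[N]}U(F(S,\boldsymbol v))$, and let $F^*$ be the law of an optimal assortment. The regret is
$$\mathfrak R_T=TU^*-\mathbb E\sum_{t=1}^TU(F(S_t,\boldsymbol v)).$$
This is the problem of Xi, Tao and Zhou with cardinality limit $K=N$.

We write $F[\varphi]=\int\varphi\,dF$, so that $F[x]$ is the mean. Let $\mathrm{Lip}$ be the set of $1$-Lipschitz functions on $[0,1]$. The Wasserstein distance is
$$W(F,G)=\max_{\varphi\in\mathrm{Lip}}\big(F[\varphi]-G[\varphi]\big).$$
We use $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $\ln^+x=(\ln x)^+$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 3. Related Work and Our Contribution

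For expected revenue with a cardinality limit $K$, Agrawal et al. (2019) proved regret $\tilde O(\sqrt{NT})$ when all $v_i\le1$. Chen and Wang (2018) proved the lower bound $\Omega(\sqrt{NT})$ for $K\le N/4$. Saha and Gaillard (2024) allow larger $v_i$, with bounds polynomial in $N$.

Without a cardinality limit, revenue-ordered assortments are optimal for expected revenue (Talluri and van Ryzin 2004), and the minimax regret is $\Theta(\sqrt T)$ (Chen, Wang and Zhou 2018). Peeters, den Boer and Mandjes (2018) study expected revenue over a continuum of products.

General quasiconvex criteria for ordinary bandits were studied by Cassel, Mannor and Zeevi (2018). For MNL bandits under such criteria, the best bound we know of, even when $K=N$, is the $\tilde O(\sqrt{NT})$ bound of Xi, Tao and Zhou (2021).

We borrow several tools.

* Repeating an assortment until a no-purchase occurs is the sampling scheme of Agrawal et al. (2019).
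* Our confidence levels and their peeling analysis follow MOSS (Audibert and Bubeck 2009) and kl-UCB$^{++}$ (Ménard and Garivier 2017).
* Multiscale decompositions are standard for Wasserstein distances (Dudley 1969; Weed and Bach 2019). Decompositions by superlevel sets also appear in the semi-bandit analysis of Harada, Kawase and Sumita (2026).
* Assumption 3 below is a version of lower subdifferentiability (Plastria 1985).

**Our Contribution.** We prove the following bounds for $K=N$.

| Criterion | Regret | Result |
|---|---|---|
| Every convex, $L$-Lipschitz $U$ | $O(L\sqrt T)$ | Theorem 4 |
| Every quasiconvex, $L$-Lipschitz $U$ | $O(L\sqrt T\ln^2T)$ | Theorem 5 |
| Some Lipschitz $U$ that is not quasiconvex | $\Omega(\min\{T,\sqrt{NT}\})$ | Theorem 12(a) |
| Some convex, $\beta$-Hölder $U$, with $N$ large | $\Omega(T^{(1+\beta)/(1+3\beta)})$ | Theorem 12(b) |

The upper bounds do not assume that $U$ is monotone, so the optimal assortment may occupy many separate ranges of profit. The first bound contains the optimal rate for expected revenue as a special case, with no logarithmic loss.

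The main idea is to search over Lipschitz *test functions* and to offer the products on which the chosen function is positive. The positive part of such a function is close to a nonnegative combination of indicators of dyadic intervals. Each interval in this combination is offered in full, so its demand is observed. Its coefficient is at most its length, so the many short intervals contribute little error.

## 4. Assumptions

Convexity and quasiconvexity always refer to mixtures of distributions. The constant $L>0$ is known to the seller.

**Assumption 1 (Quasiconvexity).** Every set $\{F\in\mathcal D:U(F)\le y\}$ is convex.

**Assumption 2 (Lipschitz Condition).** $|U(F)-U(G)|\le L\,W(F,G)$ for all $F,G\in\mathcal D$.

Assumption 1 is the first assumption of Xi, Tao and Zhou. Their other two are boundedness and the inequality
$$U(F(S,\boldsymbol v'))-U(F(S,\boldsymbol v))\le\gamma_2\,\frac{\sum_{i\in S}(v_i'-v_i)}{1+V(S)}\qquad\text{for }\boldsymbol v'\ge\boldsymbol v.\tag{1}$$
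The fraction on the right bounds the total variation distance between the two laws, so Assumption 2 implies (1) with $\gamma_2=L$. Assumption 2 also requires Lipschitz continuity in the profits. Theorem 12(b) shows that this addition cannot be dropped.

The bound without logarithms needs only the following condition at the optimum.

**Assumption 3 (Lipschitz Support).** There is $\psi\in\mathrm{Lip}$ with $F^*[\psi]=0$ such that
$$U(F)\ge U^*-L\,(F[\psi])^-\qquad\text{for all }F\in\mathcal D.$$

Every convex criterion satisfying Assumption 2 satisfies Assumption 3. Section 6 proves this and verifies Table 1. The table contains every criterion listed by Xi, Tao and Zhou except value-at-risk, which their theorem also excludes.

| Risk criterion | Property | $L$ |
|---|---|---|
| $\mathrm{CVaR}_\alpha$ | Convex | $1/\alpha$ |
| $n$th moment | Linear | $n$ |
| Entropy risk ($\kappa$) | Convex | $e^\kappa$ |
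| Negative below-target semi-variance | Linear | $2$ |
| Negative variance | Convex | $2$ |
| Mean-variance ($\kappa$) | Convex | $1+2\kappa$ |
| Sharpe and Sortino ratios (regularizer $\lambda$) | Assumption 3 holds if $U^*\ge0$ | $\lambda^{-1/2}+\lambda^{-3/2}$ |

*Table 1: Criteria with regret $O(L\sqrt T)$.*

## 5. Algorithms

The regret of each step is nonnegative. After enlarging $T$ by a factor of at most four, we may therefore assume that $T=4^J$ with $J\ge1$. Put $\varepsilon=2^{-J}=T^{-1/2}$.

Let $\mathcal I$ consist of the intervals $(k2^{-j},(k+1)2^{-j}]$ with $1\le j\le J$ and $0\le k<2^j$. There are fewer than $2/\varepsilon$ of them. For $I\in\mathcal I$, let $|I|$ be its length and let
$$\nu_I=\sum_{i:\,r_i\in I}v_i.$$
These are the only quantities that the algorithm estimates.

**Test functions.** Given $\varphi\in\mathrm{Lip}$, define
$$b_I=\Big(\inf_I\varphi\Big)^+,\qquad a_I=b_I-b_{\mathrm{parent}(I)},\qquad w=\sum_{I\in\mathcal I}a_I\mathbf 1_I,$$
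with the convention $b_{(0,1]}=0$. The sum telescopes, so $w=b_I$ on each $I\in\mathcal I$ of length $\varepsilon$. Hence, on $(0,1]$,
$$a_I\ge0,\qquad w\ge\varphi-\varepsilon,\qquad w\le\varphi\ \text{ wherever }w>0.$$
If $\varphi(0)\le0$, the convention agrees with the formula for $b_I$. Every point of the parent of $I$ is at distance at most $|I|$ from $I$. It follows that
$$a_I\le|I|\qquad\text{whenever }\varphi(0)\le0.\tag{2}$$

Call $I$ *active* if $a_I>0$. The assortment associated with $\varphi$ is
$$S(\varphi)=\{i:w(r_i)>0\}.$$
It consists of the products whose profits lie in active intervals. For $S=S(\varphi)$ we have
$$(1+V(S))\,F(S,\boldsymbol v)[\varphi]\ge\varphi(0)+\sum_Ia_I\nu_I.\tag{3}$$

**Indices.** Time is divided into episodes, each ending at a no-purchase. Suppose that $I$ has been active in $n=n_I$ completed episodes, with an average of $\bar\nu$ sales in $I$ per episode. If $n=0$, set $u_I=\infty$. Otherwise set
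$$u_I=\sup\left(\{\bar\nu\}\cup\Big\{y>\bar\nu:\ n\,d(\bar\nu,y)\le32\ln^+\frac{|I|T}{ny}\Big\}\right),\qquad d(x,y)=\frac{(y-x)^2}{y(1+y)}.\tag{4}$$
We call $\varphi$ *plausible* if
$$\varphi(0)+\sum_{I\text{ active}}a_Iu_I\ge0.$$

**Scores.** A score measures the value of $U$ that is guaranteed when $F[\varphi]\ge0$. We use two scores:
$$m_1(\varphi)=\inf_{F\in\mathcal D}\big\{U(F)+L(F[\varphi])^-\big\},\qquad m_2(\varphi)=\inf\big\{U(F):F\in\mathcal D,\ F[\varphi]\ge-J\varepsilon\big\}.$$
The zero function is always plausible. Every plausible function is nonnegative somewhere, so its scores lie between $\inf U$ and $\sup U$. The following algorithm is therefore well defined.

> **Algorithm 1: $\mathtt{DyadicUCB}(m)$**
>
> Set $n_I=0$ for all $I\in\mathcal I$. For episodes $\ell=1,2,\dots$, until $T$ customers have been served:
>
> 1. Choose a plausible $\varphi_\ell\in\mathrm{Lip}$ whose score $m(\varphi_\ell)$ is within $L\varepsilon$ of the supremum over plausible functions.
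> 2. Offer $S_\ell=S(\varphi_\ell)$ until a customer buys nothing.
> 3. For each active $I$, record the number of sales with profit in $I$, increase $n_I$ by one, and update $u_I$ by (4).

**Theorem 4.** *Under Assumption 3, $\mathtt{DyadicUCB}(m_1)$ has regret $\mathfrak R_T\lesssim L\sqrt T$. In particular, if $U$ is convex and satisfies Assumption 2, this holds for all $N$, $\boldsymbol r$ and $\boldsymbol v$.*

**Theorem 5.** *Under Assumptions 1 and 2, $\mathtt{DyadicUCB}(m_2)$ has regret $\mathfrak R_T\lesssim L\sqrt T\ln^2T$ for all $N$, $\boldsymbol r$, $\boldsymbol v$ and $T\ge2$.*

We prepare the proofs with four lemmas. The first provides test functions that have a high score and a positive margin at the optimum.

**Lemma 6.** *Let $s>0$.*

*(a) Under Assumption 3, some $\varphi\in\mathrm{Lip}$ has $F^*[\varphi]=s$ and $m_1(\varphi)\ge U^*-Ls$.*

*(b) Under Assumptions 1 and 2, some $\varphi\in\mathrm{Lip}$ has $F^*[\varphi]=s$ and $m_2(\varphi)\ge U^*-2L(s+J\varepsilon)$.*

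*Proof.* For (a), take $\varphi=\psi+s$ and use $(F[\psi])^-\le(F[\varphi])^-+s$.

For (b), we use the following case of the minimax theorem of Sion (1958). Let $\mathcal K$ and $\mathcal C$ be convex subsets of topological vector spaces, with $\mathcal K$ compact. If $f$ is concave and continuous on $\mathcal K$ and convex and continuous on $\mathcal C$, then $\max_{\mathcal K}\inf_{\mathcal C}f=\inf_{\mathcal C}\max_{\mathcal K}f$.

Put $y=s+J\varepsilon$ and
$$\mathcal K=\{\psi\in\mathrm{Lip}:F^*[\psi]=0\},\qquad\mathcal C=\{F\in\mathcal D:U(F)\le U^*-2Ly\}.$$
The set $\mathcal K$ is convex and compact in the uniform norm. The set $\mathcal C$, which we give the weak topology, is convex by Assumption 1. For $F\in\mathcal C$, Assumption 2 gives
$$\max_{\psi\in\mathcal K}(-F[\psi])=W(F,F^*)\ge2y.$$
So some $\psi\in\mathcal K$ has $F[\psi]\le-2y$ for every $F\in\mathcal C$. If $\mathcal C$ is empty, take $\psi=0$. Let $\varphi=\psi+s$. If $F[\varphi]\ge-J\varepsilon$, then $F[\psi]\ge-y$, and so $F\notin\mathcal C$. ∎

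Next we describe the indices. Suppose that $I$ is active in an episode. Conditionally on the past, the number of sales in $I$ before the first no-purchase is geometric on $\{0,1,\dots\}$ with mean $\nu_I$. For the analysis, let the last episode run to completion and then append independent copies. This gives an infinite i.i.d. sequence for each $I$. We never need independence between different intervals.

Let $u_{I,n}$ be the index (4) computed from the first $n$ terms, and let $\underline u_I=\inf_{n\ge1}u_{I,n}$. The next lemma is proved in Appendix A.

**Lemma 7.** *Fix $I$, and write $h=|I|$, $\nu=\nu_I$ and $\sigma^2=\nu(1+\nu)$.*

*(a) For $0\le z\le\nu$,*
$$\|(z-\underline u_I)^+\|_{L^2}\lesssim\varepsilon z\sqrt{(1+z)/h}.$$

*(b) For $n\ge1$ we have $u_{I,n}-\nu\le A_n+B_n$, where*
$$B_n=\frac{1024\ln T}{n}+hTe^{-n/1024}.$$
*The random variables $A_n$ are nonnegative and vanish if $\nu=0$. For $0<\theta\le\sigma^2$ they satisfy*
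$$\sum_{n\ge1}\mathbb E(A_n-\theta)^+\lesssim\frac{\sigma^2}{\theta}\Big(1+\ln^+\frac{hT\theta^2}{\nu\sigma^2}\Big).$$

We will also use an elementary bound. For any finite measure $\mu$, the quantity $|I|\mu(I)$ at least doubles from an interval to its parent. Summing one geometric series where it is at most $1$ and another where it exceeds $1$ gives
$$\sum_{I\ni x}\left(\sqrt{|I|}+\frac{\sqrt{|I|\mu(I)}}{1+|I|\mu(I)}\right)\lesssim1\qquad\text{for every }x\in(0,1].\tag{5}$$

The following lemma takes the place of the Monotone Maximum lemma of Xi, Tao and Zhou.

**Lemma 8 (Optimism).** *Fix $s\ge2\varepsilon$ and $\varphi\in\mathrm{Lip}$ with $F^*[\varphi]\ge s$. The probability that $\varphi$ is implausible in some episode is $\lesssim(\varepsilon/s)^2$.*

*Proof.* Put $c=-\varphi(0)$. If $c\le0$, then $\varphi$ is always plausible. Otherwise $0<c\le1$, because $\varphi$ is positive somewhere, and (2) applies.

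Let $S^*$ be an assortment with law $F^*$. Since $w\ge\varphi-s/2$,
$$\sum_{i\in S^*}v_i\big(w(r_i)-s/2\big)\ge\sum_{i\in S^*}v_i\big(\varphi(r_i)-s\big)\ge c.$$
Restrict the measure $\sum_{i\in S^*}v_i\delta_{r_i}$ to $\{w\ge s/2\}$. The integral of $w-s/4$ against this restriction is at least $c$. Scale the restriction down to a measure $\mu$ with $\int(w-s/4)\,d\mu=c$, and let $M>0$ be its total mass. Since $w-s/4\ge w/2$ on the support of $\mu$,
$$\int w\,d\mu=c+sM/4\qquad\text{and}\qquad\int w\,d\mu\le2c\le2.$$

Let $z_I=\mu(I)\le\nu_I$, so that $\sum_Ia_Iz_I=\int w\,d\mu$. If $\varphi$ is ever implausible, then $\sum_Ia_I\underline u_I<c$. In that case
$$Z:=\sum_Ia_I(z_I-\underline u_I)^+>sM/4.$$
Minkowski's inequality and Lemma 7(a) give
$$\|Z\|_{L^2}\lesssim\varepsilon\int\sum_{I\ni x}a_I\left(\frac1{\sqrt{|I|}}+\sqrt{\frac{z_I}{|I|}}\right)d\mu(x).$$
By (2), $a_I/\sqrt{|I|}\le\sqrt{|I|}$. If $|I|z_I\le1$, then $a_I\sqrt{z_I/|I|}\le\sqrt{|I|z_I}$. If $|I|z_I>1$, then $a_I\sqrt{z_I/|I|}\le a_Iz_I\le a_IM$. By (5), the integrand is therefore $\lesssim1+Mw(x)$.

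It follows that $\|Z\|_{L^2}\lesssim\varepsilon M$. Markov's inequality for $Z^2$ finishes the proof. ∎

Define the cost of episode $\ell$ by
$$\Delta_\ell=(1+V(S_\ell))\,\big(m(\varphi_\ell)-U(F(S_\ell,\boldsymbol v))\big)^+.$$
For the score $m_2$, the test function gives no control of $U(F)$ once $F[\varphi]<-J\varepsilon$. Part (b) below therefore splits each estimation error in two. One part is absorbed by the margin $J\varepsilon$. The other is repaired by moving mass out of the no-purchase atom.

**Lemma 9 (One Episode).** *Suppose that $m=m_1$, or that $m=m_2$ and Assumption 2 holds. Then $\Delta_\ell\le L$. If every active interval has $n_I\ge1$, the following bounds also hold.*

*(a) For $m=m_1$,*
$$\Delta_\ell\le L\sum_{I\text{ active}}\min\{|I|,1/u_I\}\,(u_I-\nu_I)^+.$$

*(b) For $m=m_2$,*
$$\Delta_\ell\le L\sum_{I\text{ active}}\zeta_I,\qquad\text{where }\ \zeta_I=\frac{(u_I-\nu_I-\varepsilon\nu_I/|I|)^+}{1+u_I}.$$

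*Proof.* Write $\varphi=\varphi_\ell$, $F=F(S_\ell,\boldsymbol v)$, $V=V(S_\ell)$ and $c=-\varphi(0)$. All sums are over active intervals. If $c\le0$, then $F[\varphi]\ge0$ by (3), and $\Delta_\ell=0$. Otherwise plausibility implies that some interval is active. Hence $0<c\le1$, and (2) applies.

Let $m=m_1$. By (3),
$$\Delta_\ell\le L\Big(c-\sum a_I\nu_I\Big)^+\le L.$$
If the active indices are finite, plausibility lets us scale the $a_I$ down to numbers $a_I'\in[0,a_I]$ with $\sum a_I'u_I=c$. Then $a'_I\le\min\{|I|,1/u_I\}$ and
$$c-\sum a_I\nu_I\le\sum a_I'(u_I-\nu_I).$$
This proves (a).

Let $m=m_2$. By Assumption 2, every $F'\in\mathcal D$ with $F'[\varphi]\ge-J\varepsilon$ gives
$$\Delta_\ell\le L(1+V)\,W(F,F').$$
Choose a point $x_I$ in each active interval. Moving the whole atom of $F$ at $0$ to one of these points gives a law $F'$ with $F'[\varphi]\ge0$ and $W(F,F')\le1/(1+V)$. So $\Delta_\ell\le L$.

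It remains to prove (b) when $\zeta:=\sum\zeta_I<1$. Form $F'$ from $F$ by moving mass $\zeta_I/(1+V)$ from $0$ to $x_I$, for each active $I$. Then $W(F,F')\le\zeta/(1+V)$. The definition of $\zeta_I$ gives
$$\nu_I+\zeta_I\ge(1-\zeta)u_I-\varepsilon\nu_I/|I|.$$
We also have $\varphi(x_I)\ge w(x_I)\ge a_I$. Together with (2) and (3), this yields
$$\begin{aligned}(1+V)F'[\varphi]&\ge-(1-\zeta)c+\sum a_I(\nu_I+\zeta_I)\\&\ge(1-\zeta)\Big(\sum a_Iu_I-c\Big)-\varepsilon\sum\nu_I\ \ge\ -J\varepsilon V.\end{aligned}$$
The last step uses plausibility and the fact that each offered product lies in at most $J$ active intervals. Thus $F'[\varphi]\ge-J\varepsilon$, and (b) follows. ∎

*Proof of Theorem 4.* Let $\Gamma=\max_\ell(U^*-m(\varphi_\ell))^+$. Given the past, episode $\ell$ has expected length at most $1+V(S_\ell)$. Hence, for either score,
$$\mathfrak R_T\le T\,\mathbb E\Gamma+\mathbb E\sum_\ell\Delta_\ell.\tag{6}$$
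Lemmas 6(a) and 8 give $\mathbb P(\Gamma>L(s+\varepsilon))\lesssim(\varepsilon/s)^2$ for every $s\ge2\varepsilon$. Integrating over $s$ gives $\mathbb E\Gamma\lesssim L\varepsilon$. So the first term of (6) is $\lesssim L\sqrt T$.

Fewer than $2/\varepsilon$ episodes have an active interval with $n_I=0$. By Lemma 9, their total cost is at most $2L\sqrt T$.

For the remaining episodes, fix $I$ and use the notation of Lemma 7. When $n_I=n$, the summand for $I$ in Lemma 9(a) is at most $1$, and it vanishes unless $u_I>\nu$. It is therefore at most
$$\frac{2h}{1+h\nu}A_n+\min\{1,hB_n\}.\tag{7}$$
Let $\tau_I$ be the number of no-purchases, among the first $T$ steps, that occur while $I$ is active. Each value of $n$ occurs in (7) at most once for this interval, and $n\le\tau_I\le T$.

We first sum the second term of (7). Since $h^2T\ge1$,
$$\sum_{n\le T}\min\{1,hB_n\}\lesssim h\ln^2T+1+\ln(h^2T).$$
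Summing over $I$ gives a bound of order
$$J^3+\sum_{j=1}^J2^j(1+J-j)\lesssim2^J=\sqrt T.$$

For the first term of (7), we may assume $\nu>0$. Set
$$\theta=\varepsilon\nu\sqrt{\frac{1+\nu}{h}},\qquad\omega_I=\frac{\sqrt{h(1+\nu)}}{1+h\nu}.$$
Then $\theta\le\sigma^2$ and $hT\theta^2=\nu\sigma^2$. Using $A_n\le\theta+(A_n-\theta)^+$ and Lemma 7(b), we obtain
$$\frac{h}{1+h\nu}\,\mathbb E\sum_{n\le\tau_I}A_n\lesssim\omega_I\Big(\varepsilon\,\nu_I\,\mathbb E\tau_I+\frac{|I|}{\varepsilon}\Big).\tag{8}$$

By (5), $\sum_{I\ni x}\omega_I\lesssim1$ for every $x$. Integrating over $x$ gives $\sum_I\omega_I|I|\lesssim1$.

At any step when $I$ is active, a sale in $I$ is exactly $\nu_I$ times as likely as a no-purchase. So $\nu_I\mathbb E\tau_I$ is at most the expected number of sales with profit in $I$. There are at most $T$ sales, and the intervals containing any one of them have total weight $\sum\omega_I\lesssim1$. Hence $\sum_I\omega_I\nu_I\mathbb E\tau_I\lesssim T$.

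The sum of (8) over $I$ is thus $\lesssim\varepsilon T+1/\varepsilon=2\sqrt T$. Substituting these bounds into (6) proves the first claim. The second claim follows from Proposition 10. ∎

*Proof of Theorem 5.* We use (6) again. Lemmas 6(b) and 8 give $\mathbb E\Gamma\lesssim LJ\varepsilon$. As before, episodes with an active interval having $n_I=0$ cost at most $2L\sqrt T$ in total.

Fix $I$ and put $\theta=\varepsilon\nu/h$, which is at most $\sigma^2$. When $n_I=n\ge1$,
$$\zeta_I\le\frac{(A_n-\theta)^+}{1+\nu}+\min\{1,B_n\}.$$
The second term sums over $n\le T$ to $O(\ln^2T)$. The first term vanishes if $\nu=0$. If $\nu>0$, Lemma 7(b) bounds its expected sum over $n$ by a constant times
$$\frac h\varepsilon\Big(1+\ln^+\frac1{h(1+\nu)}\Big)\lesssim\frac{h\ln T}{\varepsilon}.$$
There are fewer than $2/\varepsilon$ intervals, and their lengths sum to $J$. Lemma 9(b) now gives $\mathbb E\sum_\ell\Delta_\ell\lesssim L\sqrt T\ln^2T$. ∎

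## 6. Examples of Risk Criteria

### Convex Criteria

**Proposition 10.** *Let $G:\mathcal D\to\mathbb R$ be convex and $L$-Lipschitz for $W$, and let $F_0\in\mathcal D$. There is $\psi\in\mathrm{Lip}$ with $F_0[\psi]=0$ such that $G(F)\ge G(F_0)+L\,F[\psi]$ for all $F\in\mathcal D$. In particular, convexity and Assumption 2 imply Assumption 3.*

*Proof.* Let $\mathcal K=\{\psi\in\mathrm{Lip}:F_0[\psi]=0\}$. For each $F$,
$$\max_{\psi\in\mathcal K}\big(G(F)-G(F_0)-L\,F[\psi]\big)=G(F)-G(F_0)+L\,W(F,F_0)\ge0.$$
Apply the minimax theorem as in Lemma 6, with $\mathcal C=\mathcal D$. ∎

The $n$th moment $F[x^n]$ is linear and $n$-Lipschitz. The semi-variance $F[((r-x)^+)^2]$ below a target $r\in[0,1]$ is linear and $2$-Lipschitz.

The variance $\mathrm{Var}(F)=\min_{b\in[0,1]}F[(x-b)^2]$ is concave and $2$-Lipschitz. This gives the entries of Table 1 for negative variance and for mean-variance, $F[x]-\kappa\mathrm{Var}(F)$.

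The formula of Rockafellar and Uryasev (2000),
$$\mathrm{CVaR}_\alpha(F)=\max_{b\in[0,1]}F\big[b-(b-x)^+/\alpha\big],$$
shows that CVaR is convex and $1/\alpha$-Lipschitz.

The entropy risk $-\kappa^{-1}\ln F[e^{-\kappa x}]$ is convex. It is $e^\kappa$-Lipschitz because $F[e^{-\kappa x}]$ is $\kappa$-Lipschitz and at least $e^{-\kappa}$.

**Remark (Computation).** We make no efficiency claim for a general $U$. For CVaR and mean-variance, however, Step 1 can be done by enumeration. Both have the form $\max_{b\in[0,1]}F[f_b]$, where $f_b(x)$ is $L$-Lipschitz in each of $b$ and $x$. Use only the functions $\varphi=(f_b-y)/L$, and give each the score $y$. Let $b$ range over a grid of mesh $\varepsilon$, and let $y$ range over a grid of mesh $L\varepsilon$ that starts at $\min_{b,x}f_b(x)$ and covers the range of $f$.

This leaves $O(T)$ candidates, each testable with $O(\sqrt T)$ arithmetic operations given the indices. Since $y\le m_1(\varphi)$, Lemma 9(a) still holds. For each $s>0$, some candidate has $y\ge U^*-Ls-2L\varepsilon$ and either has $F^*[\varphi]\ge s$ or is nonnegative and so always plausible. The proof of Theorem 4 therefore applies with different constants.

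### Sharpe and Sortino Ratios

These criteria have the form
$$U(F)=\frac{F[x]-r}{\sqrt{\lambda+Q(F)}},$$
where $r\in[0,1]$ is a target, $\lambda>0$, and $Q$ is the variance or the below-target semi-variance. The condition $U^*\ge0$ says that some assortment meets the target in expectation.

**Proposition 11.** *If $U^*\ge0$, both ratios satisfy Assumption 3 with $L=\lambda^{-1/2}+\lambda^{-3/2}$.*

*Proof.* In both cases $Q$ is nonnegative, concave and $2$-Lipschitz, and $0\le U^*\le\lambda^{-1/2}$. Therefore
$$G(F)=F[x]-r-U^*\sqrt{\lambda+Q(F)}$$
is convex and $(1+1/\lambda)$-Lipschitz, with $G(F^*)=0$. Take $\psi$ from Proposition 10 with $F_0=F^*$. Then
$$U(F)-U^*=\frac{G(F)}{\sqrt{\lambda+Q(F)}}\ge-\frac{1+1/\lambda}{\sqrt\lambda}\,(F[\psi])^-.\qquad∎$$

## 7. Lower Bounds

We now show that neither hypothesis of Theorem 5 can be removed. Define
$$U_0(F)=\min\big\{F[x],\ \mathrm{CVaR}_{1/2}(F)+\tfrac25\big\}.$$
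This criterion is $2$-Lipschitz and respects second-order stochastic dominance. For $\beta\in(0,1]$, define
$$U_\beta(F)=-\min_{a\in[1/2,1]}F[k_a],\qquad k_a(x)=\min\{1,2|x-a|\}^\beta.$$
This criterion is convex. An optimal coupling and Jensen's inequality give
$$|U_\beta(F)-U_\beta(G)|\le(2W(F,G))^\beta.$$
Since $0\le k_a\le1$, it also satisfies (1) with $\gamma_2=1$. So $U_\beta$ meets all three assumptions of Xi, Tao and Zhou.

**Theorem 12.** *Fix a horizon $T$ and any policy. Both statements hold with instances in which all $v_i\le1$.*

*(a) For $U_0$ and every $N\ge5$, some instance with $N$ products has $\mathfrak R_T\gtrsim\min\{T,\sqrt{NT}\}$.*

*(b) For $U_\beta$ with $\beta\in(0,1]$, some instance has $\mathfrak R_T\gtrsim T^{(1+\beta)/(1+3\beta)}$.*

The exponent in (b) exceeds $1/2$ for every $\beta<1$. At $\beta=1$ it matches Theorem 4. Both parts use the usual change-of-measure argument (Auer et al. 2002), in the following form.

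**Lemma 13.** *Take an instance $0$ with $D\ge4$ disjoint groups of products. Obtain instance $j\in[D]$ by multiplying the preference parameters in group $j$ by $1+\rho$, where $\rho>0$. Suppose there are disjoint families of assortments $\mathcal S_1,\dots,\mathcal S_D$ such that, in instance $j$, every assortment outside $\mathcal S_j$ is suboptimal by at least $\Delta$.*

*Let $p_{t,j}$ be the probability, in instance $0$, that $S_t$ yields a sale in group $j$. If*
$$\rho^2\,\mathbb E_0\sum_{t\le T}\sum_{j\le D}p_{t,j}(1-p_{t,j})\le D/8,$$
*then the regret in some instance is at least $\Delta T/2$.*

*Proof.* Passing to instance $j$ changes the probability $p$ of group $j$ to $p'=(1+\rho)p/(1+\rho p)$. It preserves the conditional laws inside and outside the group. The one-step Kullback–Leibler divergence is zero if $p\in\{0,1\}$, and otherwise it is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\rho^2p(1-p).$$
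By the chain rule, the divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ average at most $1/8$.

Let $T_j$ count the steps with $S_t\in\mathcal S_j$. Pinsker's and Jensen's inequalities give
$$\frac1D\sum_j\mathbb E_jT_j\le\frac TD+\frac T4\le\frac T2.$$
The regret in instance $j$ is at least $\Delta(T-\mathbb E_jT_j)$, which proves the lemma. ∎

*Proof of Theorem 12(a).* Let $D=N-1$ and $\rho=\frac14\min\{1,\sqrt{D/T}\}$. Product $N$ has profit $1$ and parameter $1$. Every other product forms its own group. It has profit $1/4$ and, in instance $0$, parameter $1/(2(1+\rho))$.

An assortment without product $N$ has value at most $1/4$. Suppose that an assortment contains product $N$ and other products of total parameter $y$. With $p=1/(2+y)$, its mean is $1/4+p/2$ and its $\mathrm{CVaR}_{1/2}$ is $1/4-p/2$. Its value is therefore
$$\tfrac9{20}-\tfrac12\big|p-\tfrac25\big|.$$

In instance $j$, the assortment $\{j,N\}$ has $y=1/2$ and is optimal. Every other assortment containing $N$ has $y\le1/(2(1+\rho))$ or $y\ge4/5$. In either case it is suboptimal by at least $\rho/32$.

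Since $\sum_jp_{t,j}\le1$ and $\rho^2T\le D/16$, Lemma 13 applies with $\mathcal S_j=\{\{j,N\}\}$. It gives regret at least $\rho T/64$. ∎

*Proof of Theorem 12(b).* Set
$$D=\lceil T^{1/(1+3\beta)}\rceil+3,\qquad g=D^{-\beta},\qquad H=\lceil3/g\rceil,\qquad\rho=g/7.$$
Then $1/(1+H)\le g/3$ and $H\le4/g$. Group $j$ has $2H$ products, all with profit $x_j=\frac12+\frac{j-1}{2(D-1)}$. Every parameter in instance $0$ is $1/2$.

For any assortment with law $F$, the function $a\mapsto F[k_a]$ is concave between consecutive points $x_j$. Its minimum is therefore attained at one of them. Also, $k_a(0)=1$, and $k_{x_i}(x_j)\ge g$ for $i\ne j$. If the assortment has total parameter $Y$ in group $i$ and $Y'$ in the other groups, then
$$F[k_{x_i}]\ge\frac{1+gY'}{1+Y+Y'}=\frac{1-q}{1+Y}+qg,\qquad q=\frac{Y'}{1+Y+Y'},\tag{9}$$
with equality when $Y'=0$.

In instance $0$, the right side of (9) is at least $1/(1+H)+qg/2$. Hence $U^*=-1/(1+H)$. Suppose that $S_t$ is suboptimal by $e_t$, and choose $i$ so that $x_i$ attains the minimum. Then $q\le2e_t/g$. The no-purchase probability $p_{t,0}$ is at most $F[k_{x_i}]\le g+e_t$. Consequently
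$$\sum_{j=1}^Dp_{t,j}(1-p_{t,j})\le p_{t,0}+2q\le g+5e_t/g.$$

We will show that some instance has regret $\gtrsim g^2T$. We may assume that the regret in instance $0$ is at most $g^2T$. Then
$$\rho^2\,\mathbb E_0\sum_{t,j}p_{t,j}(1-p_{t,j})\le6\rho^2gT=\tfrac6{49}g^3T\le D/8.$$

Let $\mathcal S_j$ consist of the assortments in which more than half of the products belong to group $j$. Consider instance $j$ and an assortment outside $\mathcal S_j$. For $i\ne j$ we have $Y\le H$, so (9) is at least $1/(1+H)$. For $i=j$ we have $Y\le2Y'$, so (9) is at least
$$\frac{1+gY'}{1+3Y'}\ge\frac g3\ge\frac1{1+H}.$$
Compared with offering exactly group $j$, this assortment therefore loses at least
$$\frac1{1+H}-\frac1{1+H(1+\rho)}\ge\frac{\rho}{6H}\ge\frac{g^2}{168}.$$
Lemma 13 gives regret $\gtrsim g^2T\gtrsim T^{(1+\beta)/(1+3\beta)}$. ∎

## 8. Conclusion

Without a display limit, quasiconvexity and Lipschitz continuity suffice for regret $\tilde O(\sqrt T)$ on a catalog of any size, even when revenue ordering and unimodality fail. For convex Lipschitz criteria the minimax rate is exactly $\sqrt T$. Quasiconvexity cannot be dropped, and Lipschitz continuity cannot be relaxed to Hölder continuity. We have not determined whether some quasiconvex criterion requires a logarithmic factor, or whether the exponent in Theorem 12(b) is attainable for $\beta<1$.

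## Appendix A: Confidence Bounds

We prove Lemma 7. Let $X$ be geometric with mean $\nu$. Its variance is $\sigma^2=\nu(1+\nu)$, and
$$\mathbb EX^2\le2\sigma^2,\qquad\mathbb E(X-\nu)^4=\sigma^2+9\sigma^4.$$
Let $\bar\nu_n$ be the mean of the first $n$ samples, and write $u_n=u_{I,n}$. For $0\le x<y$, the function $d(x,y)$ decreases in $x$ and increases in $y$.

### Underestimation

*Proof of Lemma 7(a).* We may assume that $z>0$. For $\lambda\ge0$,
$$\mathbb Ee^{-\lambda X}\le1-\lambda\nu+\tfrac12\lambda^2\mathbb EX^2\le e^{-\lambda\nu+\lambda^2\sigma^2}.$$
So $\exp(\lambda n(\nu-\bar\nu_n)-n\lambda^2\sigma^2)$ is a nonnegative supermartingale. For $b>0$, its maximal inequality with $\lambda=\sqrt b/(2\sigma)$ gives
$$\mathbb P\big(\exists n\ge k:\ \bar\nu_n<\nu,\ d(\bar\nu_n,\nu)\ge b\big)\le e^{-kb/4}.\tag{10}$$

Fix $0<y<\nu$, and suppose that $u_n<y$ for some $n\in[k,2k)$. Then $\bar\nu_n<y$, and (4) gives
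$$d(\bar\nu_n,y)\ge\frac{16}k\ln^+\frac{hT}{2ky}.$$
The quantity $d(\bar\nu_n,\nu)$ is at least both $d(\bar\nu_n,y)$ and $d(y,\nu)$. Hence
$$d(\bar\nu_n,\nu)\ge\frac8k\ln^+\frac{hT}{2ky}+\frac{d(y,\nu)}2.$$
Applying (10) for $k=1,2,4,\dots$ gives
$$\mathbb P(\underline u_I<y)\le\sum_{k=1,2,4,\dots}\Big(\frac{2ky}{hT}\Big)^2e^{-k\,d(y,\nu)/8}\lesssim\Big(\frac{y}{hT\,d(y,\nu)}\Big)^2.$$

Now take $y=(1-x)z$ with $0<x<1$. Then $d(y,\nu)\ge d(y,z)=x^2z/(1+z)$. With $R=\varepsilon\sqrt{(1+z)/h}$, we obtain
$$\mathbb P\big((z-\underline u_I)^+>xz\big)\lesssim\min\{1,(R/x)^4\}.$$
Multiplying by $2x$ and integrating gives $\mathbb E\big[((z-\underline u_I)^+)^2\big]\lesssim z^2R^2$. ∎

### Overestimation

*Proof of Lemma 7(b).* If $\nu=0$, put $A_n=0$. Otherwise put $n_0=hT/\nu$ and
$$A_n=\max\left\{2(\bar\nu_n-\nu)^+,\ 23\sigma\sqrt{\frac{\ln^+(n_0/n)}{n}}\right\}.$$

We first show that $u_n-\nu\le A_n+B_n$. This is clear if $u_n-\nu\le2(\bar\nu_n-\nu)^+$. Otherwise $u_n-\bar\nu_n>(u_n-\nu)/2>0$, and (4) gives
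$$n\,d(\nu,u_n)\le4n\,d(\bar\nu_n,u_n)\le128\ln^+\frac{hT}{nu_n}.\tag{11}$$
There are three cases.

* If $u_n\le2\nu$, then $u_n(1+u_n)\le4\sigma^2$. By (11), $(u_n-\nu)^2\le512\sigma^2\ln^+(n_0/n)/n\le A_n^2$.
* If $2\nu<u_n\le1$, then $d(\nu,u_n)\ge u_n/8$. By (11), $nu_n\le1024\ln^+(T/(nu_n))$. Hence $nu_n\le1024\ln T$, and $u_n\le B_n$.
* If $u_n>\max\{2\nu,1\}$, then $d(\nu,u_n)\ge1/8$. By (11), $u_n\le hTe^{-n/1024}\le B_n$.

It remains to bound $\sum_n\mathbb E(A_n-\theta)^+$. Put $n_1=\sigma^2/\theta^2$, so that $\sigma\sqrt{n_1}=\sigma^2/\theta$. We treat the two terms of the maximum separately.

For the first term, let $Y_n=\bar\nu_n-\nu$. Since $\mathbb E|Y_n|\le\sigma/\sqrt n$, the indices $n\le n_1$ contribute at most $4\sigma\sqrt{n_1}$. For $n>n_1$, the hypothesis $\theta\le\sigma^2$ gives $n\sigma^2\ge1$. Therefore
$$\mathbb EY_n^4\le\frac{\sigma^2}{n^3}+\frac{9\sigma^4}{n^2}\le\frac{10\sigma^4}{n^2}.$$
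Since $(2Y_n-\theta)^+\le16Y_n^4/\theta^3$, these indices contribute $\lesssim\sigma^4/(\theta^3n_1)=\sigma^2/\theta$.

For the second term, let
$$\Lambda=\ln^+\frac{n_0}{n_1}=\ln^+\frac{hT\theta^2}{\nu\sigma^2}.$$
Then $\ln^+(n_0/n)\le\Lambda+\ln^+(n_1/n)$. The contribution of this term is at most
$$\sum_{n\ge1}\Big(23\sigma\sqrt{\Lambda/n}-\theta\Big)^++23\sigma\int_0^{n_1}\sqrt{\frac{\ln(n_1/x)}{x}}\,dx.$$
Only indices $n\le529\Lambda n_1$ contribute to the sum, so the sum is $\lesssim\Lambda\sigma\sqrt{n_1}$. The integral term is $\lesssim\sigma\sqrt{n_1}$. Together they are $\lesssim(1+\Lambda)\sigma^2/\theta$, as claimed. ∎
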